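# Hybrid decomposition methods for SVM training without a switching test: convergence rates and an exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for Support Vector Machines (SVM) save kernel evaluations by working on variables whose Hessian columns are cached. Lucidi, Palagi, Risi and Sciandrone proved that such steps can be combined with most violating pair (MVP) steps, provided that they give a sufficient decrease and follow an MVP step that has not reached a bound. We study a model in which arbitrary working sets may be used at any iteration, and a combinatorial rule groups the iterations into stages. For every positive semidefinite Hessian, each completed stage contracts the objective error by a factor that depends on the problem but not on the length of the stage. This contains the earlier theorem and removes its sufficient decrease condition.

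We then characterize the fixed schedules that need no test at all. Give weight $1$ to an MVP step and weight $1-q$ to a minimization over at most $q$ arbitrary variables. A schedule guarantees convergence for all problems, starting points and working sets if and only if its sums of consecutive weights are unbounded above. In particular, a periodic mixture of MVP steps and arbitrary pair steps has this guarantee exactly when more than half of its steps are MVP steps.

**Keywords.** Support Vector Machines, decomposition methods, caching, most violating pair, hybrid schemes, linear convergence.

## 1 Introduction

Training an SVM on $l$ examples with labels $y\in\{-1,1\}^l$ amounts to solving

$$\min\ f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\qquad\text{s.t.}\quad y^T\alpha=0,\quad 0\le\alpha\le Ce. \tag{1}$$

Here $Q$ is symmetric positive semidefinite, $e$ is the all-ones vector, $C>0$, and both labels are assumed to occur. We write $\mathcal F$ for the feasible set, $f^*$ for the optimal value, and $\varepsilon(\alpha)=f(\alpha)-f^*$.

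When $Q$ is too large to store, a decomposition method chooses a *working set* $W$ at the current point $\alpha^k$ and solves

$$\min\{f(\alpha):\ \alpha\in\mathcal F,\ \alpha_h=\alpha_h^k\text{ for }h\notin W\}. \tag{2}$$

Most of the cost lies in computing the columns of $Q$ indexed by $W$, so working sets drawn from a cache are cheap.

Convergence proofs, however, restrict the choice of $W$. Lin [7, 8] proved convergence when $W$ is always the most violating pair of Keerthi et al. [5]. Chen, Fan and Lin [1] allowed pairs attaining a fixed fraction of the largest violation. For a class of methods that includes the MVP method, List and Simon [10] bounded the number of iterations needed for accuracy $\epsilon$ by $O(1/\epsilon)$, and by $O(\log(1/\epsilon))$ in the strictly convex case. In these results every step obeys the selection rule.

Inserting other steps is delicate, because an MVP step that is stopped by a bound may make arbitrarily little progress. Different selection rules avoid this defect [9, 13]; here we keep the MVP rule unchanged. The hybrid method of Glasmachers and Igel [3] uses a specific rule based on the cache, and returns to the MVP when the last pair is close to the bounds. Two-level and parallel frameworks are studied in [2, 12].

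The closest work is that of Lucidi, Palagi, Risi and Sciandrone [11]. Their model HMVP permits any step of sufficient decrease, but only after an MVP step that leaves both of its variables strictly between the bounds. Their main theorem [11, Proposition 7] states that every limit point solves (1).

We determine how far this switching test can be relaxed, assuming only that $Q$ is positive semidefinite.

* We define a model that allows arbitrary working sets at any iteration. Each completed *stage* of the model contracts $\varepsilon$ by a fixed, problem-dependent factor (Theorem 1). HMVP is a special case, and its sufficient decrease condition is unnecessary.
* A cached subproblem of any size may be solved after *every* MVP step, with linear convergence, if it avoids the variables that MVP steps have sent to a bound in the current stage (Corollary 2).
* For fixed schedules with unrestricted working sets, we give a necessary and sufficient condition for guaranteed convergence (Theorem 2). It shows that the test in HMVP cannot simply be deleted.
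* Suppose that each step is independently an MVP step with probability $\vartheta$, and an arbitrary pair step otherwise. The worst-case expected number of iterations needed to meet a tolerance on the optimality conditions is polynomial for $\vartheta\ge1/2$ and at least exponential in $l$ for $\vartheta<1/2$ (Corollary 4).

To our knowledge, no such threshold was known.

Section 2 recalls the MVP step and HMVP. Section 3 defines the new model, and Section 4 gives two realizations. Section 5 contains the convergence analysis, Section 6 proves that the threshold is exact, and Section 7 concludes.

## 2 The MVP step and Algorithm HMVP

For $\alpha\in\mathcal F$ let

$$R(\alpha)=\{h: y_h=1,\ \alpha_h<C\}\cup\{h:y_h=-1,\ \alpha_h>0\},$$
$$S(\alpha)=\{h: y_h=1,\ \alpha_h>0\}\cup\{h:y_h=-1,\ \alpha_h<C\}.$$

These are the indices for which the box allows $y_h\alpha_h$ to increase and to decrease, respectively. Both sets are nonempty. Put

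$$v_h(\alpha)=-y_h\nabla f(\alpha)_h,\qquad M(\alpha)=\max_{h\in R(\alpha)}v_h(\alpha),\qquad m(\alpha)=\min_{h\in S(\alpha)}v_h(\alpha),$$

and $\delta(\alpha)=\max\{0,M(\alpha)-m(\alpha)\}$. The Karush–Kuhn–Tucker conditions take the following form [5].

**Proposition 1.** *A point $\alpha\in\mathcal F$ solves (1) if and only if $\delta(\alpha)=0$.*

For $i\ne j$, let $d^{ij}$ have entries $y_i$ in position $i$, $-y_j$ in position $j$, and zero elsewhere. Let $d^{ii}=0$. Write $\|d\|_Q=(d^TQd)^{1/2}$, and fix $L>0$ with $\|d^{ij}\|_Q^2\le L$ for all $i,j$. For a Gaussian kernel one can take $L=2$. The affine functions $g_{ij}=v_i-v_j=-\nabla f^Td^{ij}$ satisfy

$$g_{ij}(\alpha)-g_{ij}(\beta)=(\beta-\alpha)^TQd^{ij},\qquad |g_{ij}(\alpha)-g_{ij}(\beta)|\le\sqrt L\,\|\alpha-\beta\|_Q. \tag{3}$$

Let $\delta(\alpha)>0$. A *most violating pair* consists of $i\in R(\alpha)$ attaining $M(\alpha)$ and $j\in S(\alpha)$ attaining $m(\alpha)$. The *MVP step* solves (2) with $W=\{i,j\}$, giving $\hat\alpha=\alpha+t\,d^{ij}$ with $t>0$.

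We call $i$ *blocking* if $i\notin R(\hat\alpha)$, and $j$ *blocking* if $j\notin S(\hat\alpha)$. The step is *blocked* if it has a blocking index. It is unblocked exactly when

$$0<\hat\alpha_i<C\quad\text{and}\quad 0<\hat\alpha_j<C, \tag{4}$$

and in that case $g_{ij}(\hat\alpha)=0$.

Algorithm HMVP [11] computes $\hat\alpha^k$ by an MVP step from $\alpha^k$. If (4) fails, it sets $\alpha^{k+1}=\hat\alpha^k$. Otherwise it accepts any feasible $\alpha^{k+1}$ with

$$f(\alpha^{k+1})\le f(\hat\alpha^k)-\sigma\|\alpha^{k+1}-\hat\alpha^k\|^p, \tag{5}$$

where $\sigma>0$ and $p\ge1$ are fixed.

## 3 A general hybrid model with marks (HM)

In passing from $\alpha\in\mathcal F$ to $\beta\in\mathcal F$, an index $h$ is *raised* if $y_h\beta_h>y_h\alpha_h$, and *lowered* if $y_h\beta_h<y_h\alpha_h$. Raised indices lie in $R(\alpha)$ and lowered indices lie in $S(\alpha)$. The passage is a *regular move* if

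$$g_{ij}(\beta)\ge0\quad\text{whenever $i$ is raised and $j$ is lowered.} \tag{6}$$

Passing to any solution $\beta$ of (2), for any $W$, is a regular move, because $-d^{ij}$ is then a feasible direction for (2) at $\beta$. In particular, MVP steps are regular.

A *chain* is a finite sequence of consecutive regular moves. An *auxiliary step on $W$* is a chain that changes only variables in $W$. It may solve (2) exactly, or approximately by any finite number of two-variable minimizations inside $W$.

The model maintains a set $T$ of *marked* indices. Each marked variable was put at a bound by an MVP step and has not been changed by a later iteration.

> **Algorithm Model HM**
>
> **Data.** A point $\alpha^0\in\mathcal F$.
>
> **Initialization.** Set $k=0$ and $T=\emptyset$.
>
> **While** $\delta(\alpha^k)>0$
>
> 1. Obtain $\hat\alpha^k$ from $\alpha^k$ by an MVP step or by an auxiliary step on any working set. Let $P=\{h:\hat\alpha_h^k\ne\alpha_h^k\}$.
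> 2. *After an MVP step:* the iteration is **closing** if the step is unblocked, or $P\cap T\ne\emptyset$, or $|T|=l-2$. Otherwise add one blocking index to $T$.
>
>    *After an auxiliary step:* the iteration is **closing** if $\emptyset\ne P\subseteq T$. Otherwise replace $T$ by $T\setminus P$.
> 3. If the iteration is closing, set $T=\emptyset$ and take any $\alpha^{k+1}\in\mathcal F$ with $f(\alpha^{k+1})\le f(\hat\alpha^k)$. Otherwise set $\alpha^{k+1}=\hat\alpha^k$.
> 4. Set $k=k+1$.
>
> **end while**

A *stage* begins at iteration $0$ or just after a closing iteration, and is completed by the next closing iteration. We always have $|T|\le l-2$. Step 2 needs no kernel evaluations and no tolerances.

We say that a run *converges* if it stops at a solution or $f(\alpha^k)\to f^*$. In the latter case every limit point solves (1).

Every run of HMVP is a run of HM with no auxiliary steps, in which the freedom of Step 3 is used only when (4) holds.

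## 4 Two practical realizations of HM

The first realization uses the cache after every MVP step, whether blocked or not, but protects the marked variables. This resembles the anti-zigzagging precautions of Zoutendijk [16].

> **Algorithm HP**
>
> Run HM, alternating at Step 1 between
>
> (a) an MVP step, and
>
> (b) an auxiliary step on any set $W$ with $W\cap T=\emptyset$, for example all unmarked indices whose columns are cached.

The second realization makes no test and places no restriction on the members of $W$. A *schedule* is a sequence $s_0,s_1,\dots$ with values in $\{1,-1,-2,\dots\}$.

> **Algorithm HS**
>
> **Data.** A point $\alpha^0\in\mathcal F$ and a schedule.
>
> **For** $k=0,1,\dots$, as long as $\delta(\alpha^k)>0$, obtain $\alpha^{k+1}$ from $\alpha^k$
>
> (a) by an MVP step, if $s_k=1$;
>
> (b) by an auxiliary step on any set of at most $1-s_k$ indices, if $s_k<0$.

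This is HM with $\alpha^{k+1}=\hat\alpha^k$ throughout. The marks do not affect its iterates and serve only in the analysis. The *surplus* of a finite interval of iterations is the sum of $s_k$ over that interval.

## 5 Convergence analysis

We begin with results that do not depend on the algorithm.

Let $\alpha\neq\beta$ be feasible and $d=\beta-\alpha$. For $i$ raised and $j$ lowered, put $w_{ij}=2|d_i||d_j|/\|d\|_1>0$. Since $y^Td=0$, summing over these pairs gives

$$d=\sum w_{ij}d^{ij},\qquad \sum w_{ij}=\tfrac12\|d\|_1 .$$

Expanding $f$ at $\beta$ and at $\alpha$ yields

$$f(\alpha)-f(\beta)=\sum w_{ij}g_{ij}(\beta)+\tfrac12\|d\|_Q^2=\sum w_{ij}g_{ij}(\alpha)-\tfrac12\|d\|_Q^2. \tag{7}$$

In particular, a regular move decreases $f$ by at least $\frac12\|d\|_Q^2$.

The next proposition is standard; compare [15]. It uses Hoffman's theorem [4]: the distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the residual of the system at that point.

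**Proposition 2.** *Let $D(\alpha)$ be the $\ell_1$ distance from $\alpha$ to the solution set of (1). There is $\mu>0$ with $\varepsilon(\alpha)\ge\mu D(\alpha)^2$ on $\mathcal F$. Moreover, on $\mathcal F$,*

$$4\mu\,\varepsilon(\alpha)\le\delta(\alpha)^2,\qquad 2\varepsilon(\alpha)\le lC\,\delta(\alpha). \tag{8}$$

**Proof.** Fix a solution $\alpha^*$. Then
$$\varepsilon(\alpha)=\nabla f(\alpha^*)^T(\alpha-\alpha^*)+\tfrac12\|\alpha-\alpha^*\|_Q^2,$$
and both terms are nonnegative on $\mathcal F$. The solutions are therefore the feasible points with $\nabla f(\alpha^*)^T(\alpha-\alpha^*)=0$ and $Q^{1/2}(\alpha-\alpha^*)=0$. Hoffman's theorem bounds $D$ by a constant times $\varepsilon+\sqrt\varepsilon$. As $\varepsilon$ is bounded on $\mathcal F$, the constant $\mu$ exists.

Applying (7) with $\beta$ a nearest solution gives $\varepsilon\le\delta D/2$. Combining this with $\mu D^2\le\varepsilon$ and with $D\le lC$ proves (8). ∎

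We now show that a chain of any length cannot travel far in the seminorm $\|\cdot\|_Q$ without decreasing $f$. Inequalities of this kind have been studied for products of orthogonal projections [6, 14]. We give a direct proof for our constrained setting.

**Proposition 3.** *There is $\Gamma>0$, depending only on the problem, such that every chain $\beta^0,\dots,\beta^{\bar t}$ satisfies*

$$\|\beta^{\bar t}-\beta^0\|_Q^2\le\Gamma\,\big(f(\beta^0)-f(\beta^{\bar t})\big).$$

**Proof.** Write $|d|_*=\sqrt L\|d\|_Q$. For each set $E$ of pairs, consider the linear system $g_{ij}(z)=0$, $\{i,j\}\in E$, with $z\in\mathbb R^l$. If the system is inconsistent, its residual is bounded away from zero. If it is consistent, Hoffman's theorem applies. There are finitely many such systems, so there are $\eta_0>0$ and $A\ge1$ with the following property:

(∗) If $0<\eta\le\eta_0$ and $|g_{ij}(\beta)|\le\eta$ on $E$, then some $z\in\mathbb R^l$ satisfies $g_{ij}(z)=0$ on $E$ and $|z-\beta|_*\le A\eta$.

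Let $r=\big(2L(f(\beta^0)-f(\beta^{\bar t}))\big)^{1/2}$. By (6) and (7), each move $d$ of the chain has $|d|_*\le r$, so we may assume $r>0$. It suffices to bound $|\beta^{\bar t}-\beta^0|_*$ by a constant times $r$.

Put $c=l(l-1)/2$. At least one of the $c+1$ intervals $\big((7A)^ur,(7A)^{u+1}r\big]$, $0\le u\le c$, contains none of the numbers $|g_{ij}(\beta^0)|$. Write this interval as $(\eta,7A\eta]$, so that $r\le\eta\le(7A)^cr$.

If $\eta>\eta_0$, then $r>(7A)^{-c}\eta_0$, and the claim follows because $\mathcal F$ is bounded. Otherwise let $E$ consist of the pairs with $|g_{ij}(\beta^0)|\le\eta$, and obtain $z$ from (∗) with $\beta=\beta^0$. We prove by induction that

$$|\beta^t-z|_*^2\le A^2\eta^2+2L\big(f(\beta^0)-f(\beta^t)\big). \tag{9}$$

This holds for $t=0$. If it holds for some $t<\bar t$, then $|\beta^t-z|_*\le2A\eta$, and hence
$$|\beta^{t+1}-z|_*\le3A\eta,\qquad|\beta^{t+1}-\beta^0|_*\le4A\eta .$$

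Let $i$ be raised and $j$ lowered by the move $d=\beta^{t+1}-\beta^t$. We claim that

$$g_{ij}(z)-g_{ij}(\beta^{t+1})\le g_{ij}(\beta^{t+1}). \tag{10}$$

If $\{i,j\}\in E$, this follows from $g_{ij}(z)=0$ and (6). Otherwise $|g_{ij}(\beta^0)|>7A\eta$, so (3) gives $|g_{ij}(\beta^{t+1})|\ge3A\eta$. By (6) the right side of (10) is then at least $3A\eta$, while by (3) the left side is at most $3A\eta$.

Using (3), (10) and (7), we obtain

$$\begin{aligned}|\beta^{t+1}-z|_*^2-|\beta^t-z|_*^2&\le2L(\beta^{t+1}-z)^TQd=2L\sum w_{ij}\big(g_{ij}(z)-g_{ij}(\beta^{t+1})\big)\\&\le 2L\sum w_{ij}g_{ij}(\beta^{t+1})\le2L\big(f(\beta^t)-f(\beta^{t+1})\big).\end{aligned}$$

This proves (9). Consequently $|\beta^{\bar t}-\beta^0|_*\le3A\eta\le3A(7A)^cr$. ∎

The functions $M$ and $m$ are discontinuous, but along a chain they obey one-sided estimates. For a chain $\beta^0,\dots,\beta^{\bar t}$ define

$$\omega=\max_{0\le t_0\le\dots\le t_l\le\bar t}\ \sqrt L\sum_{r=1}^l\|\beta^{t_r}-\beta^{t_{r-1}}\|_Q .$$

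**Proposition 4.** *For every index $h$ and all $0\le t\le t'\le\bar t$,*

$$M(\beta^{t'})-v_h(\beta^{t'})\le M(\beta^t)-v_h(\beta^t)+\omega,$$
$$v_h(\beta^{t'})-m(\beta^{t'})\le v_h(\beta^t)-m(\beta^t)+\omega.$$

**Proof.** If an index $a$ belongs to $R(\beta^u)$ for some $u\in[t,t']$, let $\tau(a)$ be the first such $u$. If $\tau(a)>t$, then $a$ is lowered by the move ending at $\beta^{\tau(a)}$. That move also raises some index $a'$. We have $\tau(a')<\tau(a)$, and $v_a\le v_{a'}$ at $\beta^{\tau(a)}$ by (6).

Start with an index of $R(\beta^{t'})$ attaining $M(\beta^{t'})$, and repeat this backward construction. It yields distinct indices $a_1,\dots,a_c$, with $c\le l$, such that $t=\tau(a_1)<\dots<\tau(a_c)$ and $a_c$ is the starting index.

Put $t_{r-1}=\tau(a_r)$ for $1\le r\le c$, and $t_c=t'$. By (3),
$$g_{a_rh}(\beta^{t_r})\le g_{a_rh}(\beta^{t_{r-1}})+\sqrt L\,\|\beta^{t_r}-\beta^{t_{r-1}}\|_Q .$$
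By construction, $g_{a_{r+1}h}(\beta^{t_r})\le g_{a_rh}(\beta^{t_r})$ for $r<c$. Adding these inequalities and using $v_{a_1}(\beta^t)\le M(\beta^t)$ proves the first estimate. The second is symmetric, with $S$ in place of $R$ and with raised and lowered indices exchanged. ∎

The next proposition explains Step 2 of HM: a stage can close only if $\delta$ has become small compared with the decrease achieved. The idea of exploiting an index that is sent to a bound and later selected in the opposite role is due to Lin [7], and is also used in [11].

**Proposition 5.** *Let iterations $k_0,\dots,k_1$ form a completed stage of HM, whose auxiliary steps contain $n$ regular moves in total. Put $\Delta=f(\alpha^{k_0})-f(\hat\alpha^{k_1})$ and $G=l\Gamma/2$. Let $\underline\delta$ be the least value of $\delta$ at $\alpha^{k_0},\dots,\alpha^{k_1},\hat\alpha^{k_1}$. Then*

$$\underline\delta^{\,2}\le8L\,\min\{n+1,G\}\,\Delta. \tag{11}$$

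**Proof.** We may assume $\underline\delta>0$. The moves from $\alpha^{k_0}$ to $\hat\alpha^{k_1}$ form a chain; let $\omega$ refer to this chain. We first show that $\underline\delta\le2\omega$.

Consider $h\in T$ at the start of iteration $k_1$. Its variable has the same value as when it was marked. If $h$ was marked as the first member of an MVP, then $h\notin R(\alpha^{k_1})$, and $v_h=M$ held at an earlier point of the chain. If it was marked as the second member, then $h\notin S(\alpha^{k_1})$, and $v_h=m$ held at an earlier point. By Proposition 4, at $\alpha^{k_1}$ we have

$$v_h\ge M-\omega\ \text{ for }h\in T\cap S,\qquad v_h\le m+\omega\ \text{ for }h\in T\cap R. \tag{12}$$

There are four ways in which iteration $k_1$ can be closing.

(a) It is an unblocked MVP step on $(i,j)$. Then $g_{ij}(\hat\alpha^{k_1})=0$, so $\delta(\alpha^{k_1})\le\omega$ by (3).

(b) It is an MVP step whose pair meets $T$. Since $v_i=M$ and $v_j=m$, (12) gives $\delta(\alpha^{k_1})\le\omega$.

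(c) It is a blocked MVP step whose pair avoids $T$, and $|T|=l-2$. Adding a blocking index to $T$ gives $l-1$ indices for which (12) holds at $\hat\alpha^{k_1}$, by the same argument. As $\delta(\hat\alpha^{k_1})>0$, an MVP at that point has two distinct members, so it contains one of these indices. As in (b), $\delta(\hat\alpha^{k_1})\le\omega$.

(d) It is an auxiliary step with $\emptyset\ne P\subseteq T$. Apply the last expression in (7) to $\alpha^{k_1}$ and $\hat\alpha^{k_1}$. Since $f$ has not increased, some raised $i$ and lowered $j$ satisfy $g_{ij}(\alpha^{k_1})\ge0$. Here $i\in T\cap R$ and $j\in T\cap S$, so $M-\omega\le v_j\le v_i\le m+\omega$. Thus $\delta(\alpha^{k_1})\le2\omega$.

It remains to bound $\omega$. Proposition 3 and the Cauchy–Schwarz inequality give $\omega^2\le lL\Gamma\Delta$, and hence $\underline\delta^{\,2}\le8LG\Delta$.

Alternatively, $\omega$ is at most the sum of $\sqrt L\|d\|_Q$ over all moves $d$ of the chain. An MVP step $t\,d^{ij}$ contributes at most $Lt$ to this sum, and decreases $f$ by
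$$\tfrac t2\big(g_{ij}(\alpha^k)+g_{ij}(\hat\alpha^k)\big)\ge\tfrac t2\,\underline\delta .$$
The MVP steps therefore contribute at most $2L\Delta/\underline\delta$ in total. By (7) and Cauchy–Schwarz, the other $n$ moves contribute at most $\sqrt{2nL\Delta}$. Hence
$$\underline\delta^{\,2}\le4L\Delta+2\underline\delta\sqrt{2nL\Delta}\le4L\Delta+\tfrac12\underline\delta^{\,2}+4nL\Delta,$$
which gives $\underline\delta^{\,2}\le8L(n+1)\Delta$. ∎

We can now prove the main convergence theorem.

**Theorem 1.** *Suppose that the first $k$ iterations of HM complete $N\ge1$ stages. Then*

$$\varepsilon(\alpha^k)\le\min\left\{\Big(1+\frac{\mu}{2\nu L}\Big)^{-N}\varepsilon(\alpha^0),\ \ \frac{2\nu Ll^2C^2+\varepsilon(\alpha^0)}{N}\right\} \tag{13}$$

*with $\nu=G$, a constant depending only on the problem. If the auxiliary steps of each of these stages contain at most $n$ moves in total, then (13) also holds with $\nu=n+1$. In particular, every run with infinitely many closing iterations converges.*

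**Proof.** The values $f(\alpha^k)$ are nonincreasing. Let $\varepsilon_r$ be the error after $r$ stages, with $\varepsilon_0=\varepsilon(\alpha^0)$. In stage $r$ we have $\Delta\le\varepsilon_{r-1}-\varepsilon_r$, and the error at the point attaining $\underline\delta$ is at least $\varepsilon_r$. With $c=2\nu Ll^2C^2$, (8) and (11) give

$$\mu\,\varepsilon_r\le2\nu L(\varepsilon_{r-1}-\varepsilon_r),\qquad \varepsilon_r^2\le c\,(\varepsilon_{r-1}-\varepsilon_r).$$

The first inequality yields the geometric bound. If $\varepsilon_r>0$, the second yields
$$\frac1{\varepsilon_r}-\frac1{\varepsilon_{r-1}}\ge\frac1{c+\varepsilon_r}\ge\frac1{c+\varepsilon_0}.$$
Summing over $r$ proves the other bound. ∎

We apply the theorem to HMVP and to the two realizations. For the pure MVP method, rates of the following kind go back to [10].

**Corollary 1.** *For HMVP, (13) holds with $\nu=1$ and $N=\lfloor k/(l-1)\rfloor$ for all $k\ge l-1$, even if $\sigma=0$ in (5). If $\sigma>0$, then a nonterminating sequence $\{\alpha^k\}$ converges R-linearly to a solution.*

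**Proof.** There are no auxiliary steps, and each nonclosing iteration enlarges $T$. A stage therefore has at most $l-1$ iterations, and the first assertion follows.

An MVP step $t\,d^{ij}$ decreases $f$ by at least $t^2\|d^{ij}\|_Q^2/2$. If $\|d^{ij}\|_Q=0$, then $g_{ij}=y_i-y_j=2$ and the decrease is $2t$. As there are finitely many pairs, $\|\hat\alpha^k-\alpha^k\|$ decays geometrically. For $\sigma>0$, so does $\|\alpha^{k+1}-\hat\alpha^k\|\le(\varepsilon(\alpha^k)/\sigma)^{1/p}$. Summing these bounds proves the second assertion. ∎

The case $\sigma=0$ also removes the assumption that $Q$ is positive definite from the convergence result for Algorithm H2 in [11, Corollary 2].

**Corollary 2.** *Algorithm HP converges. After $N(l-1)$ MVP steps it satisfies (13) with $\nu=G$. If each auxiliary step is a single exact solution of (2), one may take $\nu=l$.*

**Proof.** Auxiliary steps of HP neither close a stage nor alter $T$. Each stage therefore has at most $l-1$ MVP steps and at most $l-1$ auxiliary steps. ∎

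**Corollary 3.** *In Algorithm HS, every interval of iterations with surplus at least $l-1$ contains a closing iteration. Hence (13) holds with $\nu=G$ after $N$ disjoint such intervals, and HS converges if the schedule has infinitely many disjoint such intervals.*

**Proof.** A nonclosing MVP step increases $|T|$ by one. In a nonclosing auxiliary step, either $P=\emptyset$ or $P\not\subseteq T$, so at most $-s_k$ marks are removed. Thus every nonclosing iteration changes $|T|$ by at least $s_k$. An interval of surplus at least $l-1$ with no closing iteration would contradict $|T|\le l-2$. ∎

## 6 Exactness of the threshold

The number $l-1$ in Corollary 3 cannot be lowered.

**Proposition 6.** *Let $B$ be an integer with $1\le B\le l-2$, and suppose that every interval of a schedule has surplus at most $B$. There is a problem with $l$ variables and positive definite $Q$, and a run of HS on it, such that $\varepsilon(\alpha^k)>1/2$ and $\delta(\alpha^k)>1/2$ for all $k$. In this run every auxiliary step solves (2) exactly, and ties in the MVP rule go to the smallest index. If $l\ge2B+2$, such a run exists for every tie-breaking rule.*

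**Proof.** Call $1,\dots,l-2$ *decoys*, and put $a=l-1$ and $b=l$. Let $y_b=-1$ and let all other labels be $1$. Set $C=2$, $\lambda=4(l-2)$ and $\Sigma=\sum_{h\le l-2}\alpha_h$. Define $Q$ by

$$\alpha^TQ\alpha=\alpha_a^2+4\alpha_a\Sigma+2\Sigma^2+\lambda\sum_{h\le l-2}\alpha_h^2+(y^T\alpha)^2 .$$

The first three terms equal $(\alpha_a+2\Sigma)^2-2\Sigma^2$, and $2\Sigma^2\le\frac\lambda2\sum_{h\le l-2}\alpha_h^2$. Hence $Q$ is positive definite. One can take $L=2\lambda$.

On $\mathcal F$ we have $\alpha_b=\alpha_a+\Sigma$. With $\pi=2-2\alpha_b$, direct computation gives

$$g_{ab}=\pi+\alpha_a,\qquad g_{hb}=\pi-\lambda\alpha_h\quad\text{for each decoy }h. \tag{14}$$

By Proposition 1, the point with $\alpha_a=\alpha_b=2$ and all decoys zero is optimal, so $f^*=-2$.

Start from $\alpha_a=1/2$, $\alpha_b=3/4$, and $\alpha_h=1/\lambda$ for every decoy. At this point $\pi=1/2$ and $\varepsilon=17/16$. Define

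$$u_0=0,\qquad u_{k+1}=\max\{0,u_k+s_k\}. \tag{15}$$

Each $u_k$ is zero or the surplus of an interval, so $u_k\le B$. We maintain the following invariant at $\alpha^k$:

(I) $\pi>0$ and $\alpha_a\ge1/2$; exactly $u_k$ decoys are zero; every other decoy satisfies $\lambda\alpha_h\ge\pi$.

It holds initially. Under (I) all variables are below $1$. Thus $R$ contains every index, and $S$ consists of $a$, $b$ and the positive decoys.

*MVP step.* Here $u_k+1=u_{k+1}\le l-2$, so some decoy is positive. By (14), $a$ is the unique maximizer of $v$, and every positive decoy has $v_h\le v_b$. The selected pair is therefore $(a,h)$ for a positive decoy $h$. Along $d^{ah}$ the unconstrained minimizing step is
$$\frac{g_{ah}}{\|d^{ah}\|_Q^2}=\frac{\alpha_a+\lambda\alpha_h}{\lambda-1}>\alpha_h .$$
Since $\alpha_a+\alpha_h<C$, the step transfers all of $\alpha_h$ to $\alpha_a$. It leaves $\pi$ unchanged and preserves (I).

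*Auxiliary step.* Let $W$ consist of $b$ and $r=\min\{u_k,-s_k\}$ zero decoys. If $r=0$, nothing changes. Otherwise give each chosen decoy the value $\pi/(\lambda+2r)$ and increase $\alpha_b$ accordingly. The new value of $\pi$ is
$$\pi'=\frac{\lambda\pi}{\lambda+2r}\in(0,\pi),$$
and the chosen decoys satisfy $\lambda\alpha_h=\pi'$. The new point is feasible, and by (14) $v$ is constant on $W$ there. It therefore solves (2), and (I) is preserved.

Under (I) we have $\delta\ge g_{ab}>1/2$. Moreover $\alpha^TQ\alpha\ge\alpha_b^2$ and $\alpha_b<1$, so
$$f\ge\tfrac12\alpha_b^2-2\alpha_b>-\tfrac32=f^*+\tfrac12 .$$

Finally, let $l\ge2B+2$. Before an MVP step at least $B+1$ decoys are positive, and at most $B$ of them were set by the latest auxiliary step with $r>0$. Any other positive decoy satisfies $\lambda\alpha_h>\pi$, because this inequality is strict initially and $\pi$ decreases strictly at each such step. Hence $b$ never attains $m$, and the argument holds however ties are broken. ∎

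Take the alternating schedule $1,-1,1,-1,\dots$, for which $B=1$. Its auxiliary steps satisfy (5) with $p=2$ and $\sigma=\lambda_{\min}(Q)/2$. Thus HMVP with the test (4) simply deleted can fail with three variables, and with four variables under every tie-breaking rule.

Call a schedule *safe in dimension $l$* if every run of HS with that schedule converges on every problem (1) with $l$ variables. A *tail* of a schedule is obtained by deleting finitely many initial terms, possibly none.

**Theorem 2.**

1. *Let $l\ge3$. All tails of a schedule are safe in dimension $l$ if and only if the schedule has infinitely many disjoint intervals of surplus at least $l-1$.*
2. *A schedule is safe in every dimension if and only if the surpluses of its intervals are unbounded above.*
3. *A periodic schedule is safe in every dimension if and only if the surplus of one period is positive. In that case $\varepsilon(\alpha^k)$ decays geometrically in $k$.*

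**Proof.** In part 1, sufficiency is Corollary 3. If the condition fails, some tail has no interval of surplus at least $l-1$. Proposition 6 applies to that tail with $B=l-2$.

In part 2, deleting $k_0$ initial terms reduces the surplus of an interval by at most $k_0$. If the surpluses are unbounded, they are therefore unbounded in every tail, and Corollary 3 applies for every $l$. If they are bounded by an integer $B\ge1$, apply Proposition 6 with $l=2B+2$.

In part 3, if a period has positive surplus, then any $l-1$ consecutive periods have surplus at least $l-1$, and Corollary 3 gives geometric decay. Otherwise all surpluses are bounded by the length of the period, and part 2 applies. ∎

For auxiliary working sets of size at most $q$, part 3 says that the proportion of MVP steps must exceed $1-1/q$. For pairs this is $1/2$. The same value separates polynomial from exponential behavior under random mixing.

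**Corollary 4.** *Let the $s_k$ be independent, equal to $1$ with probability $\vartheta\in(0,1)$ and to $-1$ otherwise. Suppose that each auxiliary step of HS solves (2) exactly. For $\tau>0$, let $K_\tau$ be the first $k$ with $\delta(\alpha^k)\le\tau$.*

1. *If $\vartheta\ge1/2$, then for every problem and every choice of auxiliary working sets,*
$$\mathbb E K_\tau\le4l^2\left(1+\frac{16\,l^2L\,\varepsilon(\alpha^0)}{\tau^2}\right).$$
2. *If $\vartheta<1/2$ and $l\ge3$, there are a problem with $L\le8l$, a starting point with $\varepsilon(\alpha^0)\le2$, and a choice of auxiliary working sets and tie-breaking for which*
$$\mathbb E K_{1/2}\ge\Big(\frac{1-\vartheta}{\vartheta}\Big)^{l-2}.$$

**Proof.** Let $Z$ be the first time at which the walk (15) reaches $l-1$. Its mean passage times $z_r$ from $r$ to $r+1$ satisfy
$$z_0=\frac1\vartheta,\qquad z_r=\frac{1+(1-\vartheta)z_{r-1}}{\vartheta},\qquad \mathbb EZ=\sum_{r=0}^{l-2}z_r .$$

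The construction in Proposition 6 preserves (I) at $\alpha^k$ for all $k<Z$. Hence $K_{1/2}\ge Z$ in that run. Since $z_{l-2}\ge((1-\vartheta)/\vartheta)^{l-2}$, part 2 follows.

If $\vartheta\ge1/2$, then $z_r\le2(r+1)$ and $\mathbb EZ\le l^2$. Divide the schedule into blocks of $2l^2$ terms, and call a block *good* if it contains an interval of surplus at least $l-1$. These events are independent, and each has probability at least $1/2$ by Markov's inequality.

Marks do not affect HS, so we may regard each block as a new run with $T=\emptyset$. Suppose that a block is good and that $\delta>\tau$ at all its iterates, including the last. By Corollary 3 it contains a completed stage, and this stage has $n+1\le2l^2$. By (11), $f$ decreases by more than $\tau^2/(16l^2L)$ in the block.

Thus $K_\tau$ occurs by the end of good block number $J=1+\lfloor16l^2L\varepsilon(\alpha^0)/\tau^2\rfloor$. The expected time of that event is at most $4l^2J$, which proves part 1. ∎

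## 7 Conclusions

For convex SVM training, cached steps need not wait for an unblocked MVP step. They can be taken after every MVP step if marked variables are protected, and the objective error then converges linearly. If the working sets are unrestricted and the schedule is fixed, Theorem 2 gives the exact condition under which convergence is guaranteed.

The negative results concern worst-case starting points and working sets, so a particular cache policy may still converge below the threshold. The constant $G$ for stages of unbounded length is not explicit, and we do not claim that the powers of $l$ in the explicit bounds are optimal.
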